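\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\pw}[1]{^{\boxtimes #1}}
\newcommand{\du}{\mathbin{\dot\cup}}
\newcommand{\step}[1]{\par\vspace{5pt}\noindent\textbf{\underline{#1}}\ }

\title{A Sharp Threshold for Gadgets in\\ Zero-Error Shannon Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-4em}

\begin{abstract}
Recent lower bounds on the Shannon capacity $\Theta$ of odd cycles start from a \emph{gadget}: an independent set of size $a$ with $t$ private pairs, two transversals of these pairs, and an auxiliary independent set of size $s$. Gao's product of two such gadgets beats the direct product when $s>a-t/2$. We ask how little auxiliary structure is needed to force $\Theta>a$.

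We show that the exact threshold is $s>a-t$. With $\gamma=s+t-a$, the direct product is beaten in the $m$th strong power whenever $m\gamma>t$, and for large $a$ no smaller power suffices in general. The same threshold holds when every auxiliary vertex has its own transversal, and the transversals can even be removed from the definition. This gives a structural restriction on every graph whose capacity equals its independence number. Finally, when $t$ is small compared with $a$, we show that the capacity guaranteed by a gadget exceeds $a$ by a term of order $\gamma^2/a$. We determine the constant exactly at the threshold, where it is $1/4$, and for an infinite sequence of ratios $\gamma/t$.
\end{abstract}

\section{Introduction}

In Shannon's zero-error problem~\cite{Shannon}, a channel is described by a graph $G$ whose edges join the inputs that the receiver may confuse. A code of blocklength $n$ is an independent set in the strong power $G\pw n$, and the capacity is $\Theta(G)=\sup_n\alpha(G\pw n)^{1/n}$. An independent set of size $a$ gives $a^n$ codewords by taking direct products. It is a basic problem to recognize when joint coding can do better.

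\paragraph{Overview of progress on gadgets.}
Itty et al.~\cite{Itty} improved on the direct square of the $367$-word code in $C_7\pw5$ by a local modification. Gao~\cite{Gao} identified the structure responsible, now called a gadget, and showed that it can be multiplied recursively. Buys, Polak, and Zuiddam (BPZ)~\cite{BPZ} found gadgets for several odd cycles and later introduced more general combining rules, described in~\cite{Tandon}. Tandon~\cite{Tandon} allowed different parts of the auxiliary set to use different codebooks, and showed that gadgets with equally large codes can differ in their later value. A further improvement for $C_7$, based on a matching construction of Abdul-Hadi, is proposed in~\cite{Pul}.

These works optimize the use of particular gadgets. Tandon's observation suggests a prior question: \emph{which gadgets have any value at all?} That is, how small and how heterogeneous can the auxiliary structure be, if it is still to force $\Theta(G)>a$?

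The earlier sufficient conditions closest to ours are listed in Table~\ref{tab:criteria}. They include the theorem of Csonka and Simonyi~\cite{CS} on Mycielski graphs, restated in the language of private pairs. Bohman and Holzman~\cite{BH} proved a related strict inequality for complements of odd cycles.

\begin{table}[t]
\centering\small
\caption{Conditions forcing $\Theta(G)>a$, given a code of size $a$ with $t$ private pairs and an auxiliary independent set of size $s$.}
\label{tab:criteria}
\begin{tabularx}{\linewidth}{@{}lXl@{}}
\toprule
\textbf{Source}&\textbf{Structure}&\textbf{Condition}\\
\midrule
Csonka and Simonyi~\cite{CS}&One vertex avoiding all private neighbors&$t=a$, $s=1$\\
Gao~\cite{Gao}, after~\cite{Itty}&Two transversals, binary product&$s>a-t/2$\\
Tandon~\cite{Tandon}&Heterogeneous binary recursion (see Proposition~\ref{prop:stall})&$s>a-t/2$\\
\midrule
\textbf{Theorem~\ref{thm:threshold}}&Two transversals, optimal blocklength&$s>a-t$ (sharp)\\
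\textbf{Theorem~\ref{thm:hetero}}&Any number of transversals, or none&$s>a-t$ (sharp)\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Our contribution and organization of the paper.}
The answer is governed by the \emph{surplus} $\gamma=s+t-a$. Section~\ref{sec:background} states the problem and shows that the binary recursions gain nothing when $\gamma\le t/2$. Section~\ref{sec:star} gives an $m$-ary extension of Gao's product with
\[
a^m+t^{m-1}(m\gamma-t)
\]
words, and shows that both the threshold $\gamma>0$ and the blocklength condition $m\gamma>t$ are sharp (Theorem~\ref{thm:threshold}).

Section~\ref{sec:hetero} contains our main structural result, Theorem~\ref{thm:hetero}, in which the transversals themselves are heterogeneous. It implies the following. Suppose $\Theta(G)=\alpha(G)$, and let $B$ be part of a maximum independent set. Then the vertices that avoid the remainder of at least one maximum independent set containing $B$ induce a graph of capacity exactly $|B|$.

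Section~\ref{sec:value} measures the gain. For infinitely many limiting ratios $\gamma/t$, our codes match Lov\'asz's upper bound to second order (Theorem~\ref{thm:value}). Our results concern arbitrary gadgets, and they do not improve the numerical record for $C_7$.

\section{Problem Statement and Background}\label{sec:background}

\subsection{Gao gadgets and their guaranteed capacity}

Two vertices are \emph{confusable} if they are equal or adjacent. Two words in $G\pw n$ are confusable if they are confusable in every coordinate. Sets $Y$ and $Z$ are \emph{separated}, written $Y\perp Z$, if no element of $Y$ is confusable with an element of $Z$. In particular, separated sets are disjoint. We write $[n]=\{1,\dots,n\}$.

\begin{definition}[Gao gadget~\cite{Gao}]
Let $I$ be an independent set in $G$. A \emph{private pair} $(r,q)$ consists of a \emph{center} $r\in I$ and a vertex $q\notin I$ whose only neighbor in $I$ is $r$. A \emph{gadget} consists of $I$, a collection of $t\ge1$ disjoint private pairs, two disjoint independent \emph{transversals} $P_+,P_-$, each consisting of one endpoint of every pair, and an independent \emph{auxiliary set} $X$. Every vertex of $X$ must be separated from at least one transversal. The \emph{parameters} are $(a,t,s)=(|I|,t,|X|)$.
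\end{definition}

Let $B$ be $I$ with the $t$ centers removed, and put
\[
b=|B|=a-t,\qquad \gamma=s-b.
\]
Let $X_+$ be the part of $X$ separated from $P_+$, and let $X_-=X\setminus X_+$. Then
\begin{equation}\label{eq:five}
B\perp P_+,\quad B\perp P_-,\quad X_+\perp P_+,\quad X_-\perp P_-,\quad X_+\perp X_-.
\end{equation}
Our constructions use only these five independent sets and these relations. They therefore also apply to a BPZ seven-family representation with $|F_H|=|F_V|$: in the notation of~\cite{Tandon}, take $(B,P_+,P_-,X_+,X_-)=(F_B,F_H,F_V,F_N\cup F_A,F_D)$.

\begin{definition}[Guaranteed capacity]
Let $\kappa(a,t,s)$ be the infimum of $\Theta(G)$ over all graphs $G$ that contain a gadget with parameters $(a,t,s)$.
\end{definition}

Clearly $\kappa\ge a$. We want to know when the inequality is strict, and by how much.

\subsection{Where the binary recursions stop}

Following~\cite{Gao,Tandon}, write $s=o+h+v$. Here $o$ counts the auxiliary vertices separated from both transversals, while $h$ and $v$ count those confusable with $P_+$ and with $P_-$. The heterogeneous product~\cite[Theorem~1]{Tandon} of two gadgets has parameters
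\begin{align*}
a_{12}&=(a_1-t_1)(a_2-t_2)+t_1s_2+s_1t_2,\\
t_{12}&=t_1o_2+o_1t_2,\\
s_{12}&=|J_0|o_2+|J_{\mathrm H}|h_2+|J_{\mathrm V}|v_2,
\end{align*}
where $J_0,J_{\mathrm H},J_{\mathrm V}$ are codebooks in the left graph. Gao's product takes all three to be the left auxiliary set.

Call the codebooks \emph{internal} if $J_0$ is the auxiliary set of an earlier gadget with the same transversals as the left input, and each of $J_{\mathrm H},J_{\mathrm V}$ is no larger than some earlier code or auxiliary set in the same power. All codebooks used in~\cite{Tandon} are internal.

\begin{proposition}\label{prop:stall}
Start from copies of a gadget in $G$ with $\gamma\le t/2$, and apply any sequence of products with internal codebooks. Every resulting code in $G\pw n$ has at most $a^n$ words.
\end{proposition}

\begin{proof}
We show inductively that a gadget built in $G\pw n$ has parameters satisfying $a'\le a^n$ and $s'\le a^n-t'/2$. This holds at the start. Let the inputs of a product lie in powers $n_1,n_2$, and put $A_i=a^{n_i}$. Then
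\begin{align*}
a_{12}&\le(A_1-t_1)(A_2-t_2)+t_1(A_2-t_2/2)+t_2(A_1-t_1/2)=A_1A_2,\\
s_{12}&\le A_1s_2-t_1o_2/2\le A_1A_2-(A_1t_2+t_1o_2)/2\le A_1A_2-t_{12}/2.\qedhere
\end{align*}
\end{proof}

\subsection{The pentagon inside a gadget}

The five pairs not listed in \eqref{eq:five} form the cycle $B,X_+,P_-,P_+,X_-$. This suggests the graph that we use for all upper bounds.

\begin{definition}[The graph $\Gamma$]
The graph $\Gamma=\Gamma(a,t,s)$ has five disjoint independent classes $B,P_+,P_-,X_+,X_-$, of sizes $b,t,t,\lceil s/2\rceil,\lfloor s/2\rfloor$. Its edges are a perfect matching between $P_+$ and $P_-$, and all pairs between $B$ and $X_+\cup X_-$, between $X_+$ and $P_-$, and between $X_-$ and $P_+$.
\end{definition}

With $I=B\cup P_+$ and the matching edges as private pairs, $\Gamma$ contains a gadget with parameters $(a,t,s)$. Label the vertices of $C_5$ by the five classes, and give each vertex the size of its class as its weight. The weight of a word is the product of the weights of its letters, and $w(J)$ denotes the total weight of a set $J$ of words.

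\begin{lemma}\label{lem:pentagon}
If $b\ge1$ and $s\ge2$, then $\alpha(\Gamma\pw n)\le\max_J w(J)$, where $J$ ranges over the independent sets of $C_5\pw n$.
\end{lemma}

\begin{proof}
In each coordinate, independently choose a uniformly random matching edge and a uniformly random vertex from each of $B,X_+,X_-$. These choices induce a copy of $C_5\pw n$. A word of $\Gamma\pw n$ lies in this copy with probability equal to the reciprocal of the weight of its sequence of labels. Hence the size of an independent set is the expected weight of its intersection with the copy.
\end{proof}

\section{The Threshold for Gao Gadgets}\label{sec:star}

\paragraph{Overview of the construction.}
Sort the words of $(B\cup P_+)^m$ according to the set of coordinates lying in $P_+$. We delete the words for which this set is $[m]$ or misses a single coordinate $i$. In the space so freed, coordinate $i$ can use $X$ in place of $B$. This gains $\gamma t^{m-1}$ words for each of the $m$ choices of $i$, whereas the loss of $t^m$ words occurs only once.

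\begin{definition}[Boxes and ranges]
A \emph{box} is a product of $n$ independent sets, together with two disjoint sets $U,Y\subseteq[n]$. The factors indexed by $U$ are separated from $B$, those indexed by $Y$ are arbitrary, and all others equal $B$. The \emph{range} of the box is
\[
[U,U\cup Y]=\{S:U\subseteq S\subseteq U\cup Y\}.
\]
\end{definition}

\begin{lemma}\label{lem:range}
Boxes with disjoint ranges are separated.
\end{lemma}

\begin{proof}
If $[U,U\cup Y]$ and $[U',U'\cup Y']$ are disjoint, then $U\cup U'$ is missing from one of them, say the second. Some $i\in U$ then lies outside $U'\cup Y'$. In coordinate $i$, the second factor is $B$ and the first is separated from $B$.
\end{proof}

\begin{definition}[Stars and tiles]
The \emph{star} of a nonempty set $T$ consists of $T$ and the sets $T\setminus\{i\}$, $i\in T$. Let $Z,T_1,\dots,T_g\subseteq[n]$ be disjoint, with $|T_k|=r\ge1$ for every $k$. Their \emph{tile} is the family of all sets $Z\cup U_1\cup\dots\cup U_g$ with $U_k$ in the star of $T_k$. Its \emph{type} is $(r,g,m)$, where $m=|Z|+g(r-1)$ is the size of its smallest members. Its \emph{gain} is
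\begin{equation}\label{eq:gain}
t^mb^{n-m-g}\bigl((rs)^g-(rb+t)^g\bigr).
\end{equation}
\end{definition}

\begin{lemma}[Star product]\label{lem:tiles}
Let $G$ contain a gadget. For any collection of pairwise disjoint tiles, $\alpha(G\pw n)$ is at least $a^n$ plus the sum of their gains.
\end{lemma}

\begin{proof}
First consider a set $T$ of $r$ coordinates. For $i\in T$ and $\sigma\in\{+,-\}$, define a box on these coordinates by
\[
F(i,\sigma)=\prod_{j\in T,\ j<i}P_{-\sigma}\ \times\ X_\sigma\ \times\prod_{j\in T,\ j>i}P_\sigma .
\]
The boxes $F(i,+)$ and $F(i,-)$ are separated in coordinate $i$. If $i<j$, then by \eqref{eq:five} the boxes $F(i,\sigma)$ and $F(j,\tau)$ are separated in coordinate $j$ when $\sigma=\tau$, and in coordinate $i$ when $\sigma=-\tau$. Thus these $2r$ boxes form an independent set of size $rst^{r-1}$. The range of $F(i,\sigma)$ is $\{T\setminus\{i\},T\}$.

Now partition $(B\cup P_+)^n$ into \emph{standard boxes}, one for each $U\subseteq[n]$, having $P_+$ on $U$ and $B$ elsewhere. The range of such a box is $\{U\}$. For each tile, delete the standard boxes of its members, which contain $t^mb^{n-m-g}(rb+t)^g$ words. Insert all boxes that have some $F(i_k,\sigma_k)$ on each $T_k$, the factor $P_+$ on $Z$, and $B$ elsewhere. These are pairwise separated and contain $t^mb^{n-m-g}(rs)^g$ words. Their ranges lie in the tile, so Lemma~\ref{lem:range} separates them from the remaining standard boxes and from the boxes of other tiles.
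\end{proof}

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $\gamma=s+t-a$.
\begin{enumerate}
\item[(a)] If $G$ contains a gadget with parameters $(a,t,s)$, then for every $m\ge1$,
\begin{align}
\alpha(G\pw m)&\ge a^m+t^{m-1}(m\gamma-t),\label{eq:star}\\
\alpha(G\pw m)&\ge\frac m{m+1}\,(a+\gamma)\,a^{m-1}.\label{eq:vt}
\end{align}
\item[(b)] We have $\kappa(a,t,s)>a$ if and only if $\gamma>0$.
\item[(c)] Fix positive integers $t,\gamma,m$ with $m\gamma\le t$. For all sufficiently large $a$, the graph $\Gamma=\Gamma(a,t,a-t+\gamma)$ satisfies $\alpha(\Gamma\pw m)=a^m$.
\end{enumerate}
\end{theorem}

\begin{proof}
The star of an $r$-subset of $[m]$ is a tile with gain $t^{r-1}b^{m-r}(r\gamma-t)$. Applying Lemma~\ref{lem:tiles} to the star of $[m]$ gives \eqref{eq:star}.

For \eqref{eq:vt} we use the Varshamov--Tenengolts checksum~\cite{VT}. Divide the nonempty subsets $T\subseteq[m]$ into $m+1$ classes according to $\sum_{i\in T}i$ modulo $m+1$. Stars from one class are disjoint, since the sum of a member determines which element, if any, was removed. The gains of all stars add up to
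\[
\sum_{r=1}^m\binom mr t^{r-1}b^{m-r}(r\gamma-t)=m\gamma a^{m-1}-a^m+b^m.
\]
Some class therefore has gain at least $(m\gamma a^{m-1}-a^m)/(m+1)$, which gives \eqref{eq:vt}.

If $\gamma>0$, then \eqref{eq:star} with $m>t/\gamma$ shows that $\kappa>a$. If $\gamma\le0$, then $X$ can be matched into $B$ in $\Gamma$. Together with the private pairs, this partitions $\Gamma$ into $a$ cliques, so $\Theta(\Gamma)=a$. This proves (b). Part (c) is proved in Appendix~\ref{app:length}.
\end{proof}

For $m=2$, the right side of \eqref{eq:star} is Gao's value $b^2+2ts$. Part (c) shows that no construction using a bounded number of copies of the gadget can reach the threshold, whatever combining rules it uses. Graphs whose first improvement occurs late were already known from very different constructions~\cite{AL,Chen}.

\medskip
\noindent\textit{Example 1: The graph $\Gamma(5,2,4)$ has eleven vertices, independence number $5$, and surplus $\gamma=1=t/2$. Gao's product gives $25$ words, and by Proposition~\ref{prop:stall} further binary products gain nothing. In the third power, the star product replaces $44$ words by $48$ and gives $129>5^3$ words.}

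\begin{remark}[\textbf{Gadgets for $C_7$}]
The interval $0<\gamma\le t/2$ occurs in existing recursions. The final gadget of~\cite{BPZ} in $C_7\pw{200}$ has $s=367^{40}$, $t=\frac4{45}(367^{40}-277^{40})$, and $a/s\approx1.0594$. Hence $\gamma/t\approx0.33$. Another Gao squaring loses words, whereas \eqref{eq:star} gains words with $m=4$. This gain is smaller than the later improvements for $C_7$.
\end{remark}

\section{Heterogeneity in the Transversals}\label{sec:hetero}

\paragraph{Motivation.}
The heterogeneous product of~\cite{Tandon} varies the auxiliary codebooks, but the whole auxiliary set must still be served by two transversals. We now let each auxiliary vertex choose its own. We also let it make separate, mutually incompatible choices for different parts of the code.

\begin{definition}[Substitute]
Let $I$ be independent and let $R\subseteq I$ be nonempty. A \emph{substitute} for $R$ is an independent set $P$ with $|P|=|R|$ and $P\perp I\setminus R$.
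\end{definition}

The set $R$ is a substitute for itself. The transversals of a gadget are substitutes for its set of centers.

\begin{theorem}[Fully heterogeneous gadgets]\label{thm:hetero}
Let $I=B\du R_1\du\cdots\du R_k$ be an independent set in $G$, with each $R_j$ nonempty. Let $W\subseteq V(G)$ be nonempty. Suppose that for every $x\in W$ and every $j$, the vertex $x$ is separated from some substitute for $R_j$. Then
\[
\Theta(G[W])>|B|\quad\Longrightarrow\quad\Theta(G)>|I|.
\]
In particular, $\Theta(G)>|I|$ if $W$ contains an independent set of size $|B|+1$.
\end{theorem}

\paragraph{Overview of the construction.}
The star product can be read as a hat-guessing game. One box has $X_\sigma$ in coordinate $i$, another has $X_\tau$ in coordinate $j$, and each uses a transversal to guess the other's sign. One guesses that the signs agree and the other that they differ, so one guess is correct and the boxes are separated.

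With three or more substitutes, two players can no longer guarantee a correct guess, but two sufficiently large teams can. We therefore put auxiliary letters in $D$ randomly chosen coordinates of each box. We then discard boxes until any two that remain are either separated already or have room for a team game. The discarding costs a factor polynomial in $D$, while the auxiliary letters gain a factor exponential in $D$.

\subsection{Two combinatorial lemmas}

The first lemma is the strategy of Butler, Hajiaghayi, Kleinberg, and Leighton~\cite{BHKL} for complete bipartite graphs; see~\cite{ABST} for much better values of $d$. The idea of combining it with sets that have large pairwise differences comes from OpenAI's lower bound for multicolor triangle Ramsey numbers, as presented in~\cite[Section~2]{Steiner}. Here the family of sets must be much denser, since we have to beat $a^n$.

\begin{lemma}[\cite{BHKL}]\label{lem:hats}
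For every set $Q$ of size $q\ge2$ there are $d\ge2$ and maps $f,g:Q^d\to Q^d$ such that, for all $x,y\in Q^d$, some $i$ satisfies $f(x)_i=y_i$ or $g(y)_i=x_i$.
\end{lemma}

\begin{proof}
List all maps $Q^{q-1}\to Q$ as $\varphi_1,\dots,\varphi_d$, and put $f(x)_i=\varphi_i(x_1,\dots,x_{q-1})$. Given $y$, consider the points $u\in Q^{q-1}$ with $\varphi_i(u)\ne y_i$ for every $i$. There are at most $q-1$ of them, because any $q$ points are mapped onto $Q$ by some $\varphi_i$. List them as $u^1,\dots,u^\ell$. Put $g(y)_i=u^i_i$ for $i\le\ell$, and choose the other entries arbitrarily. If $f(x)$ and $y$ differ everywhere, then $(x_1,\dots,x_{q-1})=u^i$ for some $i$, and so $g(y)_i=x_i$.
\end{proof}

Suppose that each $m$-set $U\subseteq[n]$ is assigned a set $Y(U)\subseteq[n]\setminus U$. Distinct $m$-sets $U,U'$ \emph{conflict} if
\[
U'\setminus U\subseteq Y(U)\qquad\text{and}\qquad U\setminus U'\subseteq Y(U').
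\]
Equivalently, the ranges $[U,U\cup Y(U)]$ and $[U',U'\cup Y(U')]$ intersect.

\begin{lemma}\label{lem:random}
Let $\rho\ge2$ and $D\ge d\ge2$, and put $M=(\rho D^2)^d$. Suppose that $n\ge4(1+\rho D)^{2D}$ and $n-m\ge n/\rho$. Then there are $D$-sets $Y(U)$ and a family $\mathcal U$ of at least $\binom nm/(10M)$ sets of size $m$ such that:
\begin{enumerate}
\item[(i)] if $U,U'\in\mathcal U$ conflict, then $|U\setminus U'|\ge d$;
\item[(ii)] if $U\in\mathcal U$ conflicts with distinct $U',U''\in\mathcal U$, then $U\setminus U'$ and $U\setminus U''$ are disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the $D$-sets $Y(U)\subseteq[n]\setminus U$ independently and uniformly. Fix $U$ and condition on $Y(U)$. For a set $U'$ conflicting with $U$ and having $|U\setminus U'|=j$, there are $\binom Dj$ choices of $U'\setminus U$ and at most $n^j$ choices of $U\setminus U'$. For each choice,
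\[
\Pr\bigl[U\setminus U'\subseteq Y(U')\bigr]\le\Bigl(\frac D{n-m}\Bigr)^j\le\Bigl(\frac{\rho D}n\Bigr)^j.
\]
Call a conflict \emph{short} if $j<d$. The expected number of short conflicts at $U$ is at most $\sum_{j=1}^{d-1}(\rho D^2)^j\le M$.

There are at most $n^{j+j'-1}$ pairs of intersecting sets of sizes $j$ and $j'$. Since $Y(U')$ and $Y(U'')$ are independent for $U'\ne U''$, the expected number of pairs of $m$-sets violating (ii) at $U$ is at most
\[
\sum_{j,j'\ge1}\binom Dj\binom D{j'}n^{j+j'-1}\Bigl(\frac{\rho D}n\Bigr)^{j+j'}\le\frac{(1+\rho D)^{2D}}n\le\frac14.
\]
Call $U$ \emph{good} if it has no such pair and fewer than $4M$ short conflicts. By Markov's inequality, $U$ is good with probability at least $1/2$. Fix an outcome in which at least half of the $m$-sets are good. Greedy selection retains at least a fraction $1/(4M+1)\ge1/(5M)$ of the good sets, with no short conflict among them.
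\end{proof}

\subsection{The heterogeneous construction}

\begin{proof}[Proof of Theorem~\ref{thm:hetero}]
Write $a=|I|$ and $b=|B|$. In Steps 1--3 we assume $k=1$, put $t=|R_1|$, and fix for each $x\in W$ a substitute $P_x$ separated from $x$. If $b=0$, then $P_x\cup\{x\}$ is an independent set of size $a+1$. We may therefore assume $b\ge1$.

\step{Step 1: The code.}
Suppose first that $W$ contains an independent set $X$ of size $s>b$. Take $d,f,g$ from Lemma~\ref{lem:hats} with $Q=X$, and put $\rho=2a/b$. Choose $D\ge d$ so large that
\begin{equation}\label{eq:D}
(s/b)^D>20(D+1)M,\qquad M=(\rho D^2)^d.
\end{equation}
For large $n$, the law of large numbers shows that the terms with $n-m\ge n/\rho$ contribute at least half of $\sum_m\binom nm t^mb^{n-m}=a^n$. Fix such an $n\ge4(1+\rho D)^{2D}$. Among these values of $m$, some residue class $L$ modulo $D+1$ satisfies
\begin{equation}\label{eq:levels}
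\sum_{m\in L}\binom nm t^mb^{n-m}\ge\frac{a^n}{2(D+1)}.
\end{equation}
For each $m\in L$, take a family $\mathcal U_m$ and sets $Y(U)$ from Lemma~\ref{lem:random}.

For every $U\in\mathcal U_m$ and $x\in X^{Y(U)}$ we define a vector of guesses $z(U,x)\in X^U$. Order each conflicting pair in $\mathcal U_m$ arbitrarily as $(U,U')$. By (i), we can fix $d$-sets
\[
S\subseteq U'\setminus U\subseteq Y(U),\qquad S'\subseteq U\setminus U'\subseteq Y(U').
\]
Reading coordinates in increasing order, prescribe
\begin{equation}\label{eq:guess}
z(U,x)|_{S'}=f(x|_S),\qquad z(U',x')|_S=g(x'|_{S'})
\end{equation}
for all $x$ and $x'$. By (ii), no entry is prescribed twice. Choose the remaining entries arbitrarily. Let $F(U,x)$ be the box whose $i$th factor is
\[
P_{z(U,x)_i}\ \text{ if }i\in U,\qquad \{x_i\}\ \text{ if }i\in Y(U),\qquad B\ \text{ otherwise}.
\]

\step{Step 2: Separation and size.}
Two boxes with the same $U$ and different $x$ are separated because $X$ is independent. If $|U|\ne|U'|$, then the sizes differ by more than $D$, so the ranges are disjoint. The ranges are also disjoint if $U\ne U'$ have the same size and do not conflict. Lemma~\ref{lem:range} applies in both cases.

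If $(U,U')$ is a conflicting pair, then Lemma~\ref{lem:hats} and \eqref{eq:guess} give either $i\in S'$ with $z(U,x)_i=x'_i$, or $i\in S$ with $z(U',x')_i=x_i$. In that coordinate the two factors are $P_y$ and $\{y\}$ for some $y\in X$, and these are separated.

The union of all the boxes is thus independent. By \eqref{eq:D} and \eqref{eq:levels}, its size is
\[
\sum_{m\in L}|\mathcal U_m|\,s^Dt^mb^{n-m-D}\ge\frac{(s/b)^D}{10M}\cdot\frac{a^n}{2(D+1)}>a^n.
\]
Hence $\Theta(G)>a$.

\step{Step 3: From independent sets to capacity.}
Now assume only that $\Theta(G[W])>b$. For some $N$ there is an independent set $X\subseteq W^N$ with $|X|>b^N$. For $x\in X$, the set
\[
\Bigl(\prod_{i=1}^N(B\cup P_{x_i})\Bigr)\setminus B^N
\]
is independent and has size $a^N-b^N$. Each of its words has some coordinate $i$ in $P_{x_i}$, so the set is separated from both $B^N$ and $x$. It is therefore a substitute for $I^N\setminus B^N$ that is separated from $x$. Steps 1 and 2, applied to $G\pw N$, give $\Theta(G)^N=\Theta(G\pw N)>a^N$. This completes the case $k=1$.

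\step{Step 4: Induction on the number of parts.}
Let $k\ge2$, and let $W'$ consist of all vertices separated from some substitute for $R_k$. Then $W\subseteq W'$. Since $R_k$ is its own substitute, $W'$ also contains $I\setminus R_k$ and every substitute for $R_j$ with $j<k$. The induction hypothesis therefore applies to $I\setminus R_k$ and $W$ inside $G[W']$, and gives $\Theta(G[W'])>|I\setminus R_k|$. The case $k=1$, with $I\setminus R_k$ and $W'$ in place of $B$ and $W$, now gives $\Theta(G)>|I|$.
\end{proof}

\begin{corollary}[Transversals are unnecessary]\label{cor:pairs}
Let $I$ be an independent set with $t$ private pairs having distinct centers. Let $X$ be an independent set in which no vertex is confusable with both endpoints of the same pair. If $|X|>|I|-t$, then $\Theta(G)>|I|$.
\end{corollary}

\begin{proof}
For the pair $(r_j,q_j)$ take $R_j=\{r_j\}$. Both $\{r_j\}$ and $\{q_j\}$ are substitutes for $R_j$.
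\end{proof}

The case $t=|I|$, $|X|=1$ recovers the inequality of Csonka and Simonyi~\cite{CS} for the complement of the Mycielskian of a complete graph.

\begin{corollary}[Structure of graphs with $\Theta=\alpha$]\label{cor:closure}
Suppose $\Theta(G)=\alpha(G)$, and let $B$ be a nonempty subset of a maximum independent set. Let $W_B$ be the set of vertices that are separated from $J\setminus B$ for at least one maximum independent set $J\supseteq B$. Then
\[
\alpha(G[W_B])=\Theta(G[W_B])=|B|.
\]
\end{corollary}

\begin{proof}
We have $B\subseteq W_B$. If $B$ is itself maximum, there is nothing more to prove. Otherwise fix a maximum independent set $I\supseteq B$. Each $J\setminus B$ is a substitute for $I\setminus B$, so Theorem~\ref{thm:hetero} gives $\Theta(G[W_B])\le|B|$.
\end{proof}

Applied to a strong power, Corollary~\ref{cor:closure} constrains every code that attains the capacity of its channel.

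\medskip
\noindent\textit{Example 2: Take an independent set $B$ of size $q-1$, an independent set $X=\{x_1,\dots,x_q\}$, and a clique $\{p_1,\dots,p_q\}$. Join $B$ completely to $X$, and join $x_i$ to $p_j$ when $i\ne j$. The independence number is $q$, and $q=2$ gives the pentagon. For $q\ge3$, a private pair of a maximum independent set has the form $(p_i,p_j)$, and its auxiliary set must lie in $B\cup\{x_i,x_j\}$. Thus no Gao gadget with $a=q$ has positive surplus. Theorem~\ref{thm:hetero} uses all $q$ substitutes $\{p_i\}$ and gives $\Theta>q$.}

\section{The Capacity Guaranteed by a Gadget}\label{sec:value}

We return to two transversals and estimate $\kappa-a$. The most precise result concerns the regime $t\ll a$, which is that of the base gadgets in~\cite{BPZ}. The lower bound packs products of stars so that almost every transversal letter takes part in a game. The upper bound is Lov\'asz's argument~\cite{Lovasz} for a weighted pentagon; for capacities with nonuniform letter frequencies see also Marton~\cite{Marton}.

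\begin{theorem}\label{thm:value}
Let $1\le t<a$ and $b<s\le a$, with $s$ even.
\begin{enumerate}
\item[(a)] We have
\[
a+\frac{2\gamma^2}{9(a+\gamma)}\le\kappa(a,t,s)\le\Theta(\Gamma)\le a+\frac{t\gamma^2}{\bigl(\sqrt{st}+\sqrt{b(a-s)}\bigr)^2}\le a+\frac{\gamma^2}s.
\]
\item[(b)] Consider a sequence of such parameters with $t/a\to0$ and $(a-s)/t\to(1-y)^2$, where $0\le y\le1$. Put $c(0)=1$ and
\[
c(y)=\max_{r\in\{2,3,\dots\}}\Bigl(1-\frac{(r-1/y)^2}{r(r-1)}\Bigr)\qquad(y>0).
\]
Then
\[
\bigl(c(y)-o(1)\bigr)\frac{\gamma^2}{(2-y)^2a}\le\kappa-a\le\Theta(\Gamma)-a\le\bigl(1+o(1)\bigr)\frac{\gamma^2}{(2-y)^2a}.
\]
In particular, for $y\in\{0,\frac12,\frac13,\frac14,\dots\}$, both $\kappa$ and $\Theta(\Gamma)$ equal
\[
a+\bigl(1+o(1)\bigr)\frac{\gamma^2}{(2-y)^2a}.
\]
\end{enumerate}
\end{theorem}

We use the Pippenger--Spencer theorem~\cite{PS}, in the following maximum-degree form (see also~\cite{Kahn}). For every $k$ and $\varepsilon>0$ there is $\delta>0$ with this property: if a $k$-uniform hypergraph has maximum degree at most $\Delta$, and any two vertices lie together in at most $\delta\Delta$ edges, then its edges can be partitioned into at most $(1+\varepsilon)\Delta$ matchings.

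\begin{proof}
\step{Step 1: The upper bounds.}
Define $0\le\psi<\chi<\pi/2$ by $b=a\cos^2\chi$ and $s=a\cos^2\psi$. Since $st-b(a-s)=a\gamma$,
\[
\eta:=\sin(\chi-\psi)=\frac{\sqrt{st}-\sqrt{b(a-s)}}a=\frac\gamma{\sqrt{st}+\sqrt{b(a-s)}}.
\]
Assign to the five labels the unit vectors
\[
u(B)=(1,0,0),\qquad u(P_\pm)=\frac{(0,1,\pm\eta)}{\sqrt{1+\eta^2}},\qquad u(X_\pm)=\frac{(\sqrt{1-\eta^2},\,\eta,\,\mp1)}{\sqrt2}.
\]
Each pair in \eqref{eq:five} receives orthogonal vectors. Let $e=(\sqrt b,\sqrt{t(1+\eta^2)},0)$. Then $\langle e,u(B)\rangle^2=b$ and $\langle e,u(P_\pm)\rangle^2=t$. Moreover,
\[
\sqrt2\,\langle e,u(X_\pm)\rangle\ge\sqrt a\,\bigl(\cos\chi\cos(\chi-\psi)+\sin\chi\sin(\chi-\psi)\bigr)=\sqrt s.
\]
Thus the weight of each label is at most its squared inner product with $e$.

For an independent set $J$ in $C_5\pw n$, the tensor products of the vectors along its words are orthonormal. Bessel's inequality gives $w(J)\le\|e\|^{2n}=(a+t\eta^2)^n$. By Lemma~\ref{lem:pentagon}, $\Theta(\Gamma)\le a+t\eta^2$. This is the upper bound in (a). It implies the upper bound in (b), where $s/a\to1$ and $b/a\to1$.

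\step{Step 2: Single stars.}
Let $G$ contain a gadget with the given parameters. Put $x=\gamma/a\le1$, $m=\lceil2/x\rceil$, and $\nu=mx\in[2,3]$. For $z>0$ we have $z^{1/m}\ge1+(\ln z)/m\ge1+(1-1/z)/m$. Taking $z=m(1+x)/(m+1)$ and using \eqref{eq:vt}, we obtain
\[
\Theta(G)-a\ge\frac{a(mx-1)}{m^2(1+x)}=\frac{\nu-1}{\nu^2}\cdot\frac{\gamma^2}{a+\gamma}.
\]
The first factor on the right is at least $2/9$, and it tends to $1/4$ as $x\to0$. This proves (a), and also (b) when $y=0$.

\step{Step 3: Packing products of stars.}
Fix $r\ge2$ and $m\ge r-1$, put $g=\lfloor m/(r-1)\rfloor$, and let $n\to\infty$. Form the $(r+1)^g$-uniform hypergraph whose edges are the tiles of type $(r,g,m)$, and let $E$ be their number. Each tile has $r^g$ members of size $m$. By symmetry, every $m$-set has degree $\Delta=Er^g/\binom nm$, and every larger set has degree $O(\Delta/n)$.

Let $U\ne U'$ be $m$-sets, with $n>2m$. The permutations of $[n]$ preserving $U$ move $U'$ to at least $n-m$ different sets, all sharing the same number of tiles with $U$. That number is therefore at most $r^g\Delta/(n-m)$. So every pair of vertices lies in $O(\Delta/n)$ edges, and the Pippenger--Spencer theorem provides
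\begin{equation}\label{eq:packing}
(1-o(1))\frac E\Delta=(1-o(1))\,r^{-g}\binom nm
\end{equation}
pairwise disjoint tiles.

Fix $m_0$, and do this for $m=r-1,\dots,m_0$ in turn, discarding any tile that meets an earlier one. When $m$ is processed, the earlier tiles contain $O(n^{m-1})$ sets in total, and each of these lies in at most one new tile. Hence \eqref{eq:packing} remains valid for every $m$, and all retained tiles are disjoint.

\step{Step 4: Summing the gains.}
Let $y>0$, so that $\gamma/t\to\theta:=y(2-y)$. Fix $r\ge2$ with $r\theta>1$. Fix also $\lambda>0$ and $m_0\ge r-1$, and take $n=\lfloor\lambda a/t\rfloor\to\infty$. Eventually $rs\ge rb+t$. The gain \eqref{eq:gain} of a tile is then at least
\[
t^mb^{n-m-g}\,g\,(rb)^{g-1}(r\gamma-t)=r^g\,t^mb^{n-m}\,g\,\frac{\gamma-t/r}b.
\]
For fixed $m$ we have $\binom nm t^mb^{n-m}/a^n\to e^{-\lambda}\lambda^m/m!$. Lemma~\ref{lem:tiles} and \eqref{eq:packing} give
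\[
\frac{\alpha(G\pw n)}{a^n}\ge1+(1-o(1))\frac ta\Bigl(\theta-\frac1r\Bigr)S,\qquad
S=\sum_{m\le m_0}\frac{e^{-\lambda}\lambda^m}{m!}\Bigl\lfloor\frac m{r-1}\Bigr\rfloor,
\]
uniformly in $G$. Taking $n$th roots yields $\liminf a(\kappa-a)/t^2\ge(\theta-1/r)S/\lambda$. As $m_0\to\infty$, the sum $S$ tends to a limit that is at least $\lambda/(r-1)-1$. Letting $\lambda\to\infty$ afterwards, we obtain
\[
\liminf\frac{a(\kappa-a)}{t^2}\ge\frac{r\theta-1}{r(r-1)}=y^2\Bigl(1-\frac{(r-1/y)^2}{r(r-1)}\Bigr).
\]
This inequality also holds when $r\theta\le1$, because $\kappa\ge a$. Since $\gamma^2/t^2\to y^2(2-y)^2$, part (b) follows.
\end{proof}

\begin{remark}[\textbf{The role of the arity}]
When $t\ll a$, the $r$-ary star is asymptotically optimal at $(a-s)/t=(1-1/r)^2$. Gao's binary product is the first member of this sequence, and the best arity tends to infinity at the threshold. For $0<y\le1/2$, choosing the integer nearest to $1/y$ gives $c(y)\ge7/8$. For $y>1/2$, choosing $r=2$ gives $c(y)\ge1/2$.
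\end{remark}

\section{Concluding Remarks and Open Problems}

The parameters of a gadget force a gain over the direct product exactly when the auxiliary set is larger than the part of the code outside the private pairs. Two transversals give short codes and a quantitative gain, but they are not needed for the existence of a gain.

Three questions remain. First, the bounds in Theorem~\ref{thm:value} do not match when $y>0$ and $1/y\notin\{2,3,\dots\}$. For $s=a$ and $t\ll a$ they place $\kappa-a$ asymptotically between $t^2/(2a)$ and $t^2/a$. Second, $\kappa$ ignores the number $o$ of neutral auxiliary vertices, which the recursions of~\cite{Gao,BPZ,Tandon} exploit heavily. It would be useful to know the capacity guaranteed by the full profile. Third, the blocklength in Theorem~\ref{thm:hetero} is very large, and we do not know the analogue of Theorem~\ref{thm:threshold}(c) even for three substitutes.

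\section*{Disclosure of AI Use}
This paper was written by a large language model. The proofs do not depend on computer calculations and have not been formally verified.

\appendix
\section{Optimality of the Blocklength}\label{app:length}

We prove Theorem~\ref{thm:threshold}(c). Fix $t,\gamma,m$ with $m\gamma\le t$, and let $b\to\infty$ with $s=b+\gamma$. All implied constants depend only on $t,\gamma,m$. The direct product gives $\alpha(\Gamma\pw m)\ge a^m$. By Lemma~\ref{lem:pentagon}, it remains to show that $w(J)\le a^m$ for every independent set $J$ in $C_5\pw m$.

\step{Step 1: Cells.}
Give the three cliques
\[
E_+=\{B,X_+\},\qquad E_-=\{B,X_-\},\qquad E_0=\{P_+,P_-\}
\]
the masses $b|X_+|/s$, $b|X_-|/s$, and $t$. A \emph{cell} $C$ is a product of $m$ of these cliques. Its mass $\mu(C)$ is the product of their masses, and its \emph{level} is the number of factors $E_0$. The masses of all cells add up to $a^m$. A cell of level $j$ has mass bounded above and below by positive constant multiples of $b^{m-j}$.

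A cell is a clique, so it contains at most one word of $J$. For an occupied cell $C$, let $k(C)$ be the number of letters $X_\pm$ in its word. The weight of a word with $k$ such letters is $(s/b)^k$ times the total mass of the cells containing it. Hence
\begin{equation}\label{eq:cells}
w(J)-a^m=\sum_{C\text{ occupied}}\mu(C)\Bigl((1+\gamma/b)^{k(C)}-1\Bigr)-\sum_{C\text{ empty}}\mu(C).
\end{equation}

\step{Step 2: Every auxiliary letter forces an empty cell.}
Suppose the word in $C$ has the letter $X_\sigma$ in coordinate $i$. Consider the two cells obtained by replacing the $i$th factor of $C$ by $E_{-\sigma}$ or by $E_0$. If both were occupied, we would have three words of $J$ with distinct $i$th letters, pairwise confusable in all other coordinates. Their $i$th letters would form an independent set of size three in $C_5$. So at least one of the two cells is empty.

\step{Step 3: The lowest empty level.}
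If no cell is empty, Step 2 gives $k(C)=0$ for every $C$, and $w(J)=a^m$. Otherwise, let $\ell$ be the least level of an empty cell, and let $\mu_0$ be the total mass of the empty cells of level $\ell$.

By Step 2, cells of level at most $\ell-2$ have $k(C)=0$. For a cell of level $\ell-1$, putting $E_0$ in any of the $k(C)$ relevant coordinates gives an empty cell of level $\ell$. Conversely, an empty cell $C'$ of level $\ell$ has $\ell$ factors $E_0$. Replacing a given one of them by $E_+$ or $E_-$ gives two cells of total mass $(b/t)\mu(C')$. Therefore
\[
\sum_{C\text{ of level }\ell-1}\mu(C)\,k(C)\,\frac\gamma b\le\frac{\ell\gamma}t\,\mu_0.
\]
The remaining positive terms in \eqref{eq:cells} are the terms of order at least two in $\gamma/b$ at level $\ell-1$, and all terms from levels at least $\ell$. Both contributions are $O(b^{m-\ell-1})$. Thus
\[
w(J)-a^m\le-\Bigl(1-\frac{\ell\gamma}t\Bigr)\mu_0+O(b^{m-\ell-1}).
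\]
If $\ell<m$, then $1-\ell\gamma/t\ge1/m$, and $\mu_0$ is at least a positive constant times $b^{m-\ell}$. The right side is then negative for large $b$. If $\ell=m$, the error term is absent, since $k(C)\le1$ at level $m-1$ and the only cell of level $m$ is empty. The right side is then at most zero because $m\gamma\le t$. \qed

\end{document}
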